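\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbf{G}}

\title[Lower tails in directed random graphs]{Lower tails of the spectral radius and of long cycle counts in directed random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how a directed Erd\H{o}s--R\'enyi graph comes to have too few long directed cycles or, in the limit, too small a spectral radius. Let $np\to\infty$ and $p\to p_0<1$. For every sufficiently small fixed $r>0$, we determine the logarithmic probability that the spectral radius is at most $rnp$. When $p\to0$, it is asymptotic to $-n^2p\min_{N\ge1}\{\frac12+\frac1{2N}+r\log(Nr)-r\}$. The conditioned digraph is close to a hierarchy of $N$ equal levels with no upward edges, and the rate function has infinitely many first order phase transitions. We deduce that in the lower tail variational problem for the directed cycle or path of length $k$, the number of first order transitions tends to infinity with $k$. For undirected paths and even cycles there are none.
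\end{abstract}

\maketitle

\section{Introduction}

\subsection{The lower tail problem in random graphs}

Suppose that $G(n,p)$ has fewer copies of a graph $H$ than expected, by a constant factor. How unlikely is this, and what does the graph look like? Large deviation theory \cite{CV,CD,CDP,KS} reduces the problem to minimizing a relative entropy over edge weights.

If $H$ satisfies Sidorenko's inequality, as paths and even cycles do, then constant weights are always optimal, as Lubetzky and Zhao \cite{LZ} observed. The same holds for the lower tail of the largest eigenvalue, because that eigenvalue is at least the average degree. For non-bipartite $H$, Zhao \cite{Z} showed that in the sparse limit constant weights are optimal for small deviations but not for large ones. Chin \cite{Ch} proved that the constant phase ends in a first order transition. Huang and Li \cite{HL} solved the sparse problem for triangles, where there is a single transition, to two equal blocks. Infinitely many phases are known to occur when the edge and triangle densities are prescribed together, by work of Radin and Sadun \cite{RS}.

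\subsection{Directed graphs}

Let $\G$ be the random digraph on $[n]$ in which each ordered pair of distinct vertices is an edge independently with probability $p$. Write $t(H,\G)$ for the homomorphism density of a digraph $H$ with $\mathsf e(H)$ edges, and let
\begin{align*}
\mathrm{LT}_{n,p}(H,\delta)&:=-\log\PP\big(t(H,\G)\le(1-\delta)p^{\mathsf e(H)}\big),\\
\Psi_{n,p}(H,\delta)&:=\inf\Big\{\sum_{i\ne j}I_p(Q_{ij}):t(H,Q)\le(1-\delta)p^{\mathsf e(H)}\Big\}.
\end{align*}
Here $Q$ ranges over $[0,1]$-valued matrices with zero diagonal, and $I_p(x)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$. By Park's adaptation \cite[Theorem~1.1(c)]{P} of \cite{CDP}, if $H$ is oriented (has no $2$-cycle) with maximum degree $\Delta$, and $p\gg n^{-1/(\Delta+1)}\log n$, then for fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:park}
\mathrm{LT}_{n,p}(H,\delta)=(1+o(1))\,\Psi_{n,p}(H,\delta+o(1)).
\end{equation}

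Park goes on to study the variational problem for the upper tail. For directed cycles it is solved by a hub or a clique with edges in both directions, so the directions play no role. The problem $\Psi_{n,p}$ is not analyzed there, which suggests the following question.

\begin{question*}
Do the directions matter in the lower tail? What is the cheapest way for $\G$ to lose its long directed cycles?
\end{question*}

The exponential growth rate of the number of closed walks in $\G$ is the spectral radius $\rho(\G)$ of its adjacency matrix. We therefore treat $\rho(\G)$ first and return to cycles of fixed length afterwards.

Our optimizers are block triangular. Such matrices already appear in the extremal problem of Brualdi and Solheid \cite{BS}, which asks for the least spectral radius of a $0$--$1$ matrix with a given number of ones. Among probabilistic results, Aristoff and Zhu \cite{AZ} study digraphs with prescribed edge and out-star densities. Han \cite{H} studies deviations of the spectral radius of centered i.i.d.\ matrices, which have no Perron eigenvalue.

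\subsection{Main results}

Throughout, $np\to\infty$ and $p\to p_0\in[0,1)$. We measure edge weights in units of $p$. Let $h_p(x):=I_p(px)/p$, let $h_0(x):=x\log x-x+1$, and put $h:=h_{p_0}$.

A \emph{directed graphon} is a measurable function $W:[0,1]^2\to[0,1]$. We write $\E[f(W)]:=\iint f(W(x,y))\,dx\,dy$, and $\rho(W)$ for the spectral radius of $W$ as an integral operator on $L^2[0,1]$. A \emph{relabeling} of $W$ is obtained by applying one measure preserving bijection to both variables. Define
\[
\psi(r):=\inf\{\E[h(W)]:\rho(W)\le r\},\qquad 0<r<1 .
\]

\begin{theorem}[Reduction to a variational problem]\label{thm:ldp}
For every fixed $r\in(0,1)$,
\[
-\log\PP(\rho(\G)\le rnp)=(\psi(r)+o(1))\,n^2p .
\]
\end{theorem}

\begin{definition}
Let $N\ge1$ be an integer with $Nr\le1$. Divide $[0,1]$ into consecutive intervals $J_1,\dots,J_N$ of equal length, called levels. The \emph{hierarchy} $W_{N,r}$ is the directed graphon whose value on $J_a\times J_b$ is $1$ if $a>b$, is $Nr$ if $a=b$, and is $0$ if $a<b$. Its spectral radius is $r$ and its cost is
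\[
\psi_N(r):=\E[h(W_{N,r})]=\frac{N-1}{2N}\,h(0)+\frac1N\,h(Nr).
\]
We set $\psi_N(r):=\infty$ if $Nr>1$, and call $N$ \emph{optimal} at $r$ if $\psi_N(r)=\psi(r)$. Further, let
\[
q:=1-p_0,\qquad w_*:=\frac1{1+\sqrt q},\qquad \lambda_*:=\log\Big(1+\frac1{\sqrt q}\Big),\qquad L(r):=\frac{h(0)}2-\lambda_*r .
\]
\end{definition}

\begin{theorem}[Bounds for the variational problem]\label{thm:bounds}
For $r\ge w_*$ we have $\psi(r)=h(r)$. For $r\le w_*$,
\[
L(r)\le\psi(r)\le\min_N\psi_N(r),
\]
and the two bounds agree at $r=w_*/N$ for every $N\ge1$.
\end{theorem}

Our main result is that the upper bound is exact near each of these points, and everywhere once $r$ is small.

\begin{theorem}[Solution of the variational problem]\label{thm:main}
There are $\epsilon_0>0$ and $N_0$, depending only on $p_0$, with the following properties. Let
\[
\Omega:=\{r\in(0,1):|Nr-w_*|<\epsilon_0\text{ for some integer }N\ge1\}\supseteq(0,2\epsilon_0).
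\]
\begin{enumerate}[(a)]
\item If $r\in\Omega$, then $\psi(r)=\min_N\psi_N(r)$. The minimizers are exactly the relabelings of $W_{N,r}$ with $N$ optimal.
\item For $N\ge N_0$ there is a unique $r_N\in(\frac{w_*}{N+1},\frac{w_*}N)$ with $\psi_N(r_N)=\psi_{N+1}(r_N)$. On $(r_{N+1},r_N)$ only $N+1$ is optimal, and $\psi$ is not differentiable at $r_N$.
\item Fix $r\in\Omega$ and $\epsilon>0$, and condition on $\rho(\G)\le rnp$. There is $\eta>0$ such that for large $n$, with probability at least $1-e^{-\eta n^2p}$, there are an optimal $N$ and a labeling of the vertices for which
\[
\Big|\mathsf e(S,T)-p\sum_{i\in S,\,j\in T}W_{N,r}(i/n,j/n)\Big|\le\epsilon n^2p\qquad\text{for all }S,T\subseteq[n].
\]
Here $\mathsf e(S,T)$ is the number of edges from $S$ to $T$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $1/n\ll p\ll1$. Then $w_*=1/2$ and
\[
L(r)=\frac12-r\log2,\qquad \psi_N(r)=\frac12+\frac1{2N}+r\log(Nr)-r,\qquad r_N=\frac1{2N(N+1)\log(1+1/N)}.
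\]
For instance, $\rho(\G)\le np/4$ has probability $\exp(-(\frac12-\frac14\log2+o(1))n^2p)$. On this event the vertices split into two halves. The edge density is about $p/2$ inside each half, about $p$ from one half to the other, and $o(p)$ in the reverse direction.
\end{example}

We now return to subgraph counts. For an oriented graph $H$, define
\[
\psi_H(r):=\min\{\E[h(W)]:t(H,W)\le r^{\mathsf e(H)}\},\qquad t(H,W):=\int\prod_{(i,j)\in\mathsf E(H)}W(x_i,x_j)\,d\boldsymbol x .
\]
Let $C_k$ and $P_k$ be the directed cycle and the directed path with $k$ edges.

\begin{theorem}[Long cycles and paths]\label{thm:cycles}
For each $k\ge3$, let $H_k$ be $C_k$ or $P_k$.
\begin{enumerate}[(a)]
\item Fix $k$ and $r\in(0,1)$. Then $\Psi_{n,p}(H_k,1-r^k)=(\psi_{H_k}(r)+o(1))n^2p$. If $p\gg n^{-1/3}\log n$, the same holds for $\mathrm{LT}_{n,p}(H_k,1-r^k)$.
\item For every $r\in(0,1)$, $\psi_{H_k}(r)\to\psi(r)$ as $k\to\infty$.
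\item Fix $N\ge N_0$. For all large $k$, the function $\psi_{H_k}$ is not differentiable at a point $r_{N,k}$, and $r_{N,k}\to r_N$ as $k\to\infty$. At $r_{N,k}$ there are two minimizers which, after relabeling, converge in $L^2$ to $W_{N,r_N}$ and to $W_{N+1,r_N}$.
\end{enumerate}
\end{theorem}

Thus the lower tail of a single oriented subgraph count can have arbitrarily many first order transitions, even when the underlying graph is a path.

The proofs use the logarithm of an approximate Perron vector to place the vertices on a line. By duality, the cost is bounded below by an energy which favors pairs of vertices that are very close or very far apart. This gives Theorem~\ref{thm:bounds} (Section~\ref{sec:bounds}). The main difficulty is to show that the number of clusters behaves as an integer, since this affects the rate only at order $r^3$. In Section~\ref{sec:main} we read this integer off the spectrum of a Gaussian kernel. Sections~\ref{sec:ldp} and~\ref{sec:cycles} transfer the result to $\G$ and to cycles.

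We do not compute $\epsilon_0$, and $\psi$ remains undetermined on finitely many intervals. Section~\ref{sec:gap} shows that some restriction on $r$ is necessary: for $p_0=0$, the formula in Theorem~\ref{thm:main}(a) fails just below $r=1/e$.

\section{Preliminaries}

Constants $c,C>0$ depend only on $p_0$ and may change from line to line. We have $h_p(1)=h_p'(1)=0$ and $h_p''(x)\ge1/x$. Also $h_p\to h$ uniformly on $[0,1]$. The functions $\psi$ and $\psi_H$ are nonincreasing. They are continuous, as one sees by multiplying $W$ by a constant slightly less than $1$. For the same reason, the constraint defining $\psi(r)$ may be replaced by $\rho(W)<r$.

For $z\ge0$ let $\ell(z):=\min_{0\le x\le1}\{h(x)+zx\}$. The minimum is attained at
\[
x=\ell'(z)=\frac1{p_0+qe^z}.
\]
Explicitly, $\ell(z)=-p_0^{-1}\log(q+p_0e^{-z})$ if $p_0>0$, and $\ell(z)=1-e^{-z}$ if $p_0=0$. So $\ell$ increases from $0$ to $h(0)$, and
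\[
\ell(\lambda_*)=h(0)/2,\qquad \ell'(\lambda_*)=w_*,\qquad h'(w_*)=-\lambda_* .
\]
Since $h''\ge1$ on $(0,1]$,
\begin{equation}\label{eq:fenchel}
h(x)+zx-\ell(z)\ge\tfrac12\big(x-\ell'(z)\big)^2\qquad(0\le x\le1,\ z\ge0).
\end{equation}

\begin{definition}
An \emph{$r$-ranking} of $W$ is a measurable function $\theta:[0,1]\to\mathbb R$ with finitely many values such that $\int W(x,y)e^{\theta(y)-\theta(x)}\,dy\le r$ for almost every $x$.
\end{definition}

The next lemma is a form of the Collatz--Wielandt formula.

\begin{lemma}\label{lem:ranking}
If $\rho(W)<r$, then $W$ has an $r$-ranking. If $W$ has an $r$-ranking, then $\rho(W)\le r$.
\end{lemma}

\begin{proof}
Take $r'\in(\rho(W),r)$. The series $v=\sum_{j\ge0}(W/r')^j\mathbf 1$ converges uniformly, because $\|W^j\mathbf 1\|_\infty\le\|W^{j-1}\mathbf 1\|_2$. So $v$ is bounded, $v\ge1$, and $Wv\le r'v$. Rounding $\log v$ down to a multiple of $\log(r/r')$ gives an $r$-ranking. Conversely, if $Wf=zf$ with $z\ne0$, then $f$ is bounded, and an $r$-ranking $\theta$ gives $|z|\,\|fe^{-\theta}\|_\infty\le r\|fe^{-\theta}\|_\infty$.
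\end{proof}

Fix $r$ and a finitely valued $\theta$, and write $\tau=\tau(x,y):=\theta(y)-\theta(x)$. Let $\mu$ be Lebesgue measure divided by $r$. Its total mass is $s:=1/r$. Define
\[
F_x(\lambda):=\int\ell(\lambda e^{\tau(x,y)})\,d\mu(y)-\lambda,\qquad \mathcal E_r(\theta):=r^2\int\sup_{\lambda\ge0}F_x(\lambda)\,d\mu(x).
\]
Suppose $\theta$ is an $r$-ranking of $W$. Then \eqref{eq:fenchel} with $z=\lambda e^\tau$ gives $\int h(W(x,y))\,dy\ge rF_x(\lambda)$ for all $\lambda$, and so
\begin{equation}\label{eq:dual}
\E[h(W)]\ge\mathcal E_r(\theta).
\end{equation}
We split $\mathcal E_r$ into a pair interaction and a nonnegative remainder. Let
\[
V_\lambda(\tau):=\tfrac12\big[\ell(\lambda e^\tau)+\ell(\lambda e^{-\tau})-h(0)\big],\qquad R_x(\lambda):=\sup F_x-F_x(\lambda)\ge0 .
\]
As $\tau$ is antisymmetric, for every $\lambda>0$ we have
\begin{equation}\label{eq:split}
r^{-2}\Big(\mathcal E_r(\theta)-\frac{h(0)}2+\lambda r\Big)=\iint V_\lambda(\tau)\,d\mu\,d\mu+\int R_x(\lambda)\,d\mu(x).
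\end{equation}

Finally, we compare the hierarchies with each other. Let $g(w):=h(w)-L(w)$ and $\gamma(w):=g(w)/w$. Then $g(w_*)=g'(w_*)=0$ and
\begin{equation}\label{eq:gamma}
\psi_N(r)=L(r)+r\,\gamma(Nr).
\end{equation}
The function $w^2\gamma'(w)=wg'(w)-g(w)$ is strictly increasing and vanishes at $w_*$. Hence $\gamma'<0$ on $(0,w_*)$ and $\gamma'>0$ on $(w_*,1]$.

\section{Proof of Theorem~\ref{thm:bounds}}\label{sec:bounds}

Let $\beta(\tau):=\min\{\tau^2,e^{-|\tau|}\}$. This function is small only when $\tau$ is near $0$ or $\pm\infty$.

\begin{lemma}\label{lem:pair}
For all $\lambda>0$ and $\tau\in\mathbb R$, we have $V_\lambda(\tau)\ge\min\{V_\lambda(0),0\}$. Moreover, $V_{\lambda_*}(\tau)\ge c\,\beta(\tau)$.
\end{lemma}

\begin{proof}
The function $V_\lambda$ is even, and $V_\lambda(\tau)\sim\frac12\lambda e^{-\tau}$ as $\tau\to\infty$. Put $f(z)=z\ell'(z)$, so that $2V_\lambda'(\tau)=f(\lambda e^\tau)-f(\lambda e^{-\tau})$. From the expansion $1/f(z)=1/z+q\sum_{j\ge0}z^j/(j+1)!$ we obtain
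\[
V_\lambda'(\tau)=f(\lambda e^\tau)f(\lambda e^{-\tau})\sinh\tau\,\bigg[\frac1\lambda-q\sum_{j\ge1}\frac{\lambda^j}{(j+1)!}\,\frac{\sinh j\tau}{\sinh\tau}\bigg].
\]
The bracket is strictly decreasing for $\tau>0$. So on $(0,\infty)$ the derivative changes sign at most once, and only from positive to negative. This proves the first claim.

For $\lambda=\lambda_*$ the function vanishes at both $0$ and $\infty$. The bracket is therefore positive at $\tau=0$, since otherwise $V_{\lambda_*}$ would be strictly decreasing. Thus $V_{\lambda_*}''(0)>0$, and $V_{\lambda_*}>0$ on $(0,\infty)$. The ratio $V_{\lambda_*}/\beta$ is continuous and positive on $(0,\infty)$, with positive limits at both ends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
By Lemma~\ref{lem:ranking}, \eqref{eq:dual}, \eqref{eq:split} and Lemma~\ref{lem:pair},
\[
\psi(r)\ge\ell(\lambda)-\lambda r\qquad\text{for }0<\lambda\le\lambda_* .
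\]
Taking $\lambda=\lambda_*$ gives $\psi\ge L$. If $r\ge w_*$, we may take $\lambda$ with $\ell'(\lambda)=r$, which gives $\psi(r)\ge h(r)$. The upper bounds come from the hierarchies, and $\psi_N(w_*/N)=L(w_*/N)$ by \eqref{eq:gamma}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a) and (b)}\label{sec:main}

\subsection{Counting the levels}

Given $r$ and $\theta$, define
\[
B:=\iint\beta(\tau)\,d\mu\,d\mu,\qquad d(x):=\int e^{-\tau(x,y)^2}d\mu(y),\qquad D(\sigma):=\int(d-\sigma)^2\,d\mu .
\]
If $B$ is small, the values of $\theta$ form tight and well separated clusters, and $d(x)$ is roughly the mass of the cluster of $x$. It is essential that the constants in the next proposition do not depend on $r$.

\begin{proposition}\label{prop:rigid}
There is $\epsilon_1>0$, depending only on $p_0$, such that the following holds for all $r\in(0,1)$. If $\theta$ is finitely valued and $\mathcal E_r(\theta)\le L(r)+\epsilon_1r^2$, then there is an integer $N\ge1$ with $Nr<1$ and
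\[
r^{-2}\big(\mathcal E_r(\theta)-\psi_N(r)\big)\ge c\,\big(B+D(s/N)\big).
\]
\end{proposition}

\begin{proof}
For $\lambda\in\Lambda:=[\lambda_*/2,2\lambda_*]$, set
\[
\sigma_\lambda:=1/\ell'(\lambda)=p_0+qe^\lambda,\qquad Y(\lambda):=\iint V_{\lambda_*}(\tau)\,d\mu\,d\mu+\int R_x(\lambda)\,d\mu(x),
\]
and write $\sigma_*:=\sigma_{\lambda_*}$. By \eqref{eq:split}, the hypothesis says that $Y(\lambda_*)\le\epsilon_1$. We may assume $\epsilon_1\le1$. By Lemma~\ref{lem:pair}, $B\le CY(\lambda)$ for every $\lambda\in\Lambda$.

\smallskip
\emph{Step 1: the mass is locally bounded.} Let $m$ be the $\mu$-measure of a set $\{a\le\theta\le a+1\}$. Since $\ell$ is strictly increasing, every $x$ in this set satisfies
\[
R_x(\lambda_*)\ge F_x(2\lambda_*)-F_x(\lambda_*)\ge cm-\lambda_* .
\]
Hence $m(cm-\lambda_*)\le1$, and $m\le C$. Summing over unit intervals gives
\begin{equation}\label{eq:local}
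\int e^{-|\tau(x,y)|}\,d\mu(y)\le C\qquad\text{for all }x.
\end{equation}

\smallskip
\emph{Step 2: the remainder controls $d$.} Let $\kappa_\lambda(\tau):=e^\tau\ell'(\lambda e^\tau)$, so that $F_x'(\lambda)=\int\kappa_\lambda(\tau)\,d\mu(y)-1$. For $\lambda\in[\lambda_*/4,3\lambda_*]$, both $\kappa_\lambda$ and $|\partial_\lambda\kappa_\lambda|$ are at most $Ce^{-|\tau|}$. By \eqref{eq:local}, $|F_x'|$ and $|F_x''|$ are at most $C$ on this interval. For $\lambda\in\Lambda$, evaluating $F_x$ at $\lambda+cF_x'(\lambda)$ with $c$ small shows that
\[
R_x(\lambda)\ge c\,F_x'(\lambda)^2 .
\]
Taylor expansion for $|\tau|\le1$ and the decay of $\kappa_\lambda$ for $|\tau|\ge1$ give, uniformly in $\lambda\in\Lambda$,
\begin{align}
\big|\kappa_\lambda(\tau)-\ell'(\lambda)e^{-\tau^2}\big|&\le C\big(\beta(\tau)e^{-|\tau|}\big)^{1/2},\label{eq:taylor1}\\
\big|\tfrac12(\kappa_\lambda(\tau)+\kappa_\lambda(-\tau))-\ell'(\lambda)e^{-\tau^2}\big|&\le C\beta(\tau).\label{eq:taylor2}
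\end{align}
By \eqref{eq:taylor1}, \eqref{eq:local} and the Cauchy--Schwarz inequality,
\[
\big|F_x'(\lambda)-(d(x)/\sigma_\lambda-1)\big|^2\le C\int\beta(\tau(x,y))\,d\mu(y).
\]
Integrating over $x$, we conclude that
\begin{equation}\label{eq:BD}
B+D(\sigma_\lambda)\le CY(\lambda)\qquad(\lambda\in\Lambda).
\end{equation}

\smallskip
\emph{Step 3: eigenvalues as cluster masses.} The kernel $e^{-\tau(x,y)^2/2}$ is a positive semidefinite step function which equals $1$ on its diagonal blocks. Let $m_1\ge m_2\ge\dots\ge0$ be its eigenvalues on $L^2(\mu)$. With $\Sigma:=\tau(x,y)^2+\tau(y,z)^2+\tau(z,x)^2$, we have
\[
\sum_im_i=s,\qquad\sum_im_i^2=\int d\,d\mu,\qquad\sum_im_i^3=\int e^{-\Sigma/2}\,d\mu^3 .
\]
Symmetrizing in $x,y,z$ and using the AM--GM inequality,
\[
\int d^2\,d\mu=\int e^{-\tau(x,y)^2-\tau(x,z)^2}d\mu^3\ge\int e^{-2\Sigma/3}\,d\mu^3 .
\]
Since $e^{-\Sigma/2}-e^{-2\Sigma/3}\le\frac16\Sigma e^{-\Sigma/2}$, symmetry and \eqref{eq:local} give
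\[
\sum_im_i^3-\int d^2\,d\mu\le\frac12\int\tau(x,y)^2e^{-\tau(x,y)^2/2}\,e^{-\tau(x,z)^2/2}\,d\mu^3\le CB .
\]
Therefore $\sum_im_i(m_i-\sigma)^2\le D(\sigma)+CB$ for every $\sigma$.

Let $N$ be the number of indices with $m_i\ge\sigma_*/2$. If $\lambda\in\Lambda$ and $\sigma_\lambda\ge3\sigma_*/4$, then the last inequality and \eqref{eq:BD} imply
\begin{equation}\label{eq:eig}
\sum_{i\le N}(m_i-\sigma_\lambda)^2+\sum_{i>N}m_i\le CY(\lambda).
\end{equation}

\smallskip
\emph{Step 4: the choice of $\lambda$.} Apply \eqref{eq:eig} with $\lambda=\lambda_*$. Since $\sum m_i=s>1$, we get $N\ge1$ when $\epsilon_1$ is small. We also get $|s-N\sigma_*|\le C\sqrt{N\epsilon_1}$. So $\sigma:=s/N$ is within $C\sqrt{\epsilon_1}$ of $\sigma_*$. For small $\epsilon_1$ it follows that $\sigma\ge3\sigma_*/4$ and that $\sigma=\sigma_\lambda$ for some $\lambda\in\Lambda$ with
\[
|\lambda-\lambda_*|\le C\sqrt{\epsilon_1}.
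\]
Fix this $\lambda$, and note that $Nr=\ell'(\lambda)<1$. Because $N\sigma=s$ exactly, we have the identity
\[
\int d\,d\mu-\sigma s=\sum_{i\le N}(m_i-\sigma)^2+\sum_{i>N}m_i(m_i-2\sigma).
\]
A second application of \eqref{eq:eig} now gives
\begin{equation}\label{eq:integer}
\Big|\int d\,d\mu-\sigma s\Big|\le CY(\lambda).
\end{equation}

\smallskip
\emph{Step 5: comparison with $W_{N,r}$.} Since $h(Nr)=\ell(\lambda)-\lambda Nr$, we have
\[
\psi_N(r)=\frac{h(0)}2-\lambda r+\frac{V_\lambda(0)}N .
\]
As $r^{-2}/N=\sigma s$, equation \eqref{eq:split} becomes
\[
r^{-2}\big(\mathcal E_r(\theta)-\psi_N(r)\big)=\iint V_\lambda(\tau)\,d\mu\,d\mu-V_\lambda(0)\,\sigma s+\int R_x(\lambda)\,d\mu(x).
\]
Note that $\partial_\lambda V_\lambda(\tau)=\frac12(\kappa_\lambda(\tau)+\kappa_\lambda(-\tau))$ and $V_\lambda(0)=\ell(\lambda)-\ell(\lambda_*)$. Integrating \eqref{eq:taylor2} from $\lambda_*$ to $\lambda$ therefore gives
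\[
V_\lambda(\tau)\ge V_{\lambda_*}(\tau)+V_\lambda(0)e^{-\tau^2}-C|\lambda-\lambda_*|\,\beta(\tau).
\]
Using $|V_\lambda(0)|\le|\lambda-\lambda_*|$ together with \eqref{eq:BD} and \eqref{eq:integer}, we find
\[
r^{-2}\big(\mathcal E_r(\theta)-\psi_N(r)\big)\ge Y(\lambda)+V_\lambda(0)\Big(\int d\,d\mu-\sigma s\Big)-C|\lambda-\lambda_*|B\ge(1-C\sqrt{\epsilon_1})\,Y(\lambda).
\]
For small $\epsilon_1$ this is at least $Y(\lambda)/2$, and \eqref{eq:BD} completes the proof.
\end{proof}

\subsection{The minimum and its stability}

Choose $\epsilon_0<\min\{w_*,1-w_*\}/2$. For $r\in\Omega$, let $Nr$ be a multiple of $r$ nearest to $w_*$. Then $|Nr-w_*|\le\min\{\epsilon_0,r/2\}$, so $\gamma(Nr)\le C(Nr-w_*)^2\le C\epsilon_0r$. By \eqref{eq:gamma}, we can fix $\epsilon_0$ so small that
\begin{equation}\label{eq:close}
\min_N\psi_N(r)\le L(r)+\tfrac12\epsilon_1r^2\qquad\text{for all }r\in\Omega .
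\end{equation}

\begin{lemma}\label{lem:stable}
Let $r\in\Omega$. Suppose that each $W_j$ has a nondecreasing $r$-ranking $\theta_j$, and that $\E[h(W_j)]\to\psi(r)$. Then a subsequence converges in $L^2$ to $W_{N,r}$, for some optimal $N$ with $Nr<1$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual} and \eqref{eq:close}, Proposition~\ref{prop:rigid} applies to $\theta_j$ for large $j$. Pass to a subsequence on which $N$ is constant. Since $\psi(r)\le\psi_N(r)$, the proposition shows that $N$ is optimal and that $B+D(s/N)\to0$. Along a further subsequence, almost every $x$ satisfies
\[
\int\beta(\tau_j(x,y))\,dy\to0,\qquad\int e^{-\tau_j(x,y)^2}dy\to\frac1N .
\]
The function $\beta$ is bounded below on compact sets that avoid $0$. So for such $x$ and every $T>0$, the interval $\{y:|\tau_j(x,y)|\le T\}$ has length tending to $1/N$.

Take a countable dense set of such points $x$. By a diagonal argument we may assume that, for each of them, the interval with $T=1$ converges. Let $J(x)$ be the interior of the limit. It has length $1/N$ and its closure contains $x$. The intervals are nested in $T$ and have the same limiting length, so they have this limit for every $T$. Thus $\tau_j(x,y)\to0$ for $y\in J(x)$, while $|\tau_j(x,y)|\to\infty$ for $y\notin\overline{J(x)}$.

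If $J(x)$ and $J(x')$ meet, then $\tau_j(x,x')\to0$, so they coincide. The distinct intervals $J(x)$ are therefore disjoint, and their closures cover $[0,1]$. Hence they are the levels $J_1,\dots,J_N$. By monotonicity, almost everywhere on $J_a\times J_b$, the limit of $\tau_j$ is $-\infty$, $0$ or $+\infty$ according as $a>b$, $a=b$ or $a<b$.

Let $\ell'(\lambda)=Nr$. Then $\ell'(\lambda e^{\tau_j})\to W_{N,r}$ almost everywhere. By \eqref{eq:fenchel} and the ranking inequality,
\[
\tfrac12\big\|W_j-\ell'(\lambda e^{\tau_j})\big\|_2^2\le\E[h(W_j)]+\lambda r-\E[\ell(\lambda e^{\tau_j})]\longrightarrow\psi_N(r)+\lambda r-\frac{N-1}{2N}h(0)-\frac{\ell(\lambda)}N=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take a minimizing sequence with $\rho(W_j)<r$. By Lemma~\ref{lem:ranking}, each $W_j$ has a relabeling with a nondecreasing $r$-ranking. Lemma~\ref{lem:stable} then provides an optimal $N$, which proves the formula.

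If $W$ is a minimizer, apply this to $W_j=(1-1/j)W$. We find that $W$ is an $L^2$ limit of relabelings of $W_{N,r}$. The levels of $W_{N,r}$ have distinct out-degrees, so the relabeled levels converge in measure. Hence $W$ is itself a relabeling of $W_{N,r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $N_0$ with $w_*/N_0<2\epsilon_0$. Let $N\ge N_0$ and $\frac{w_*}{N+1}\le r\le\frac{w_*}N$, so that $r\in\Omega$ and $(N+1)r<1$. By \eqref{eq:gamma} and the shape of $\gamma$, only $N$ and $N+1$ can be optimal. On this interval $\gamma(Nr)$ strictly decreases to $0$, while $\gamma((N+1)r)$ strictly increases from $0$. So they cross at exactly one point $r_N$, with $N+1$ optimal to the left and $N$ optimal to the right. The left and right derivatives of $\psi$ at $r_N$ are $h'((N+1)r_N)$ and $h'(Nr_N)$, which differ.
\end{proof}

\section{Proof of Theorems~\ref{thm:ldp} and~\ref{thm:main}(c)}\label{sec:ldp}

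Let $A$ be the adjacency matrix of $\G$, and let $M:=\lfloor(np)^{1/3}\rfloor$. For a partition $\mathcal P$ of $[n]$, let $A_{\mathcal P}$ be the matrix obtained by averaging $A/p$ over each product of two parts. We regard $n\times n$ matrices as step functions on $[0,1]^2$.

\begin{lemma}\label{lem:union}
For fixed $y>0$, the probability that $\E[h_p(A_{\mathcal P})]\ge y$ for some partition $\mathcal P$ with at most $4M$ parts is at most $\exp(-(y-o(1))n^2p)$.
\end{lemma}

\begin{proof}
First allow loops, each with probability $p$. For a fixed partition, the edge counts between parts are independent binomial variables, and $\PP(\mathrm{Bin}(m,p)=j)\le e^{-mI_p(j/m)}$. So any given list of counts has probability at most $\exp(-n^2p\,\E[h_p(A_{\mathcal P})])$. There are at most $(4M)^n(n^2+1)^{16M^2}=e^{o(n^2p)}$ choices of a partition and a list. Conditioning on the absence of loops costs a factor $(1-p)^{-n}=e^{o(n^2p)}$.
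\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
\emph{Upper bound on the probability.} Suppose $\rho(A)\le rnp$. As in Lemma~\ref{lem:ranking}, there is a positive vector $v$ with $Av\le(1+1/M)rnp\,v$. Label the vertices so that $v$ is nondecreasing. Let $\mathcal P$ consist of the sets $U_a:=\{i:(a-1)n/M<i\le an/M\}$ for $1\le a\le M$. Let $Z_{ab}$ be the value of $A_{\mathcal P}$ on $U_a\times U_b$, and let $u_a$ be the minimum of $v$ on $U_a$.

For $a<M$, average the inequality for $Av$ over $U_a$. Since $v\le u_{a+1}$ on $U_a$ and $|U_b|\ge(1-1/M)n/M$, we get
\[
\frac1M\sum_bZ_{ab}u_b\le\frac{M+1}{M-1}\,r\,u_{a+1}.
\]
Let $W$ be the step graphon on $M$ equal intervals whose first row is zero and whose $(a+1,b)$ entry is $\frac{M-1}{M+1}(Z_{ab}\wedge1)$. Then $\log u$ is a nondecreasing $r$-ranking of $W$. Hence, uniformly in $A$,
\begin{equation}\label{eq:chain}
\psi(r)\le\E[h(W)]\le\E[h_p(A_{\mathcal P}\wedge1)]+o(1)\le\E[h_p(A_{\mathcal P})]+o(1).
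\end{equation}
Lemma~\ref{lem:union} gives the required bound.

\emph{Lower bound on the probability.} Take $W$ with an $r$-ranking $\theta$ and $\E[h(W)]\le\psi(r)+\epsilon$. Average $W$ over products of level sets of $\theta$. This preserves the ranking and does not increase the cost. Suppose the level sets have measures $\alpha_a>0$, and let $\theta_a$ and $W_{ab}$ be the values of $\theta$ and $W$.

Divide $[n]$ into sets $U_a$ of size $\alpha_an+O(1)$. Suppose that, for all $a$ and $b$, each vertex of $U_a$ has at most $W_{ab}\alpha_bnp$ out-neighbors in $U_b$. Then the vector $v$ equal to $e^{\theta_a}$ on $U_a$ satisfies $Av\le rnp\,v$, and so $\rho(A)\le rnp$. These conditions, one for each vertex and each $b$, are independent. By Stirling's formula and $np\to\infty$, each has probability at least $\exp(-(\alpha_bh(W_{ab})+o(1))np)$. The product of these bounds is $\exp(-(\E[h(W)]+o(1))n^2p)$.
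\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\eta>0$. By Theorem~\ref{thm:ldp} and Lemma~\ref{lem:union}, for large $n$ the following holds with conditional probability at least $1-e^{-\eta n^2p}$:
\begin{equation}\label{eq:typical}
\E[h_p(A_{\mathcal P'})]\le\psi(r)+2\eta\quad\text{for every partition $\mathcal P'$ with at most $4M$ parts.}
\end{equation}
We claim that for small $\eta$ and large $n$, the conditions \eqref{eq:typical} and $\rho(A)\le rnp$ imply the conclusion. If not, there is a sequence of counterexamples with $\eta\to0$ and $n\to\infty$.

Label the vertices and construct $\mathcal P$ and $W$ as in the upper bound above. By \eqref{eq:chain} and Lemma~\ref{lem:stable}, $W\to W_{N,r}$ in $L^2$ along a subsequence, with $N$ optimal. Outside a set of measure $o(1)$, the function $A_{\mathcal P}\wedge1$ is obtained from $W$ by a translation by $1/M$ and a factor $1+o(1)$. So it has the same limit.

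Given $S$ and $T$, let $\mathcal P'$ be the refinement of $\mathcal P$ by these two sets. By Jensen's inequality, \eqref{eq:chain} and \eqref{eq:typical}, the three quantities
\[
\E[h_p(A_{\mathcal P}\wedge1)]\le\E[h_p(A_{\mathcal P})]\le\E[h_p(A_{\mathcal P'})]
\]
differ by $o(1)$, uniformly in $S$ and $T$. Since $h_p''(x)\ge1/x$, for $0<z<1/p$ we have
\[
h_p(y)-h_p(z)-h_p'(z)(y-z)\ge y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2 .
\]
Apply this first with $(y,z)=(A_{\mathcal P'},A_{\mathcal P})$. The linear term averages to zero on each block of $\mathcal P$, and $y=z$ on blocks where $z\in\{0,1/p\}$. Apply it again with $(y,z)=(A_{\mathcal P},1)$ where $A_{\mathcal P}>1$. We obtain $\|\sqrt{A_{\mathcal P'}}-\sqrt{A_{\mathcal P}\wedge1}\|_2\to0$. Hence $A_{\mathcal P'}\to W_{N,r}$ in $L^1$, uniformly in $S$ and $T$. The entries of $pA_{\mathcal P'}$ in $S\times T$ sum to $\mathsf e(S,T)$, so we have a contradiction.
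\end{proof}

\section{Proof of Theorem~\ref{thm:cycles}}\label{sec:cycles}

\subsection{From cycle counts to the spectral radius}

We use the following standard facts.
\begin{itemize}
\item Every sequence of directed graphons has a subsequence which, after relabeling, converges in the cut norm $\|W\|_\square=\sup_{S,T}|\int_{S\times T}W|$. This is the compactness theorem of \cite{LS}, whose proof does not need symmetry; see also \cite[Section~9]{DJ}.
\item If $W_j\to W$ in cut norm, then $t(H,W_j)\to t(H,W)$ for oriented $H$. Also $W_j\to W$ in operator norm and weakly in $L^2([0,1]^2)$. Hence $\E[h(W)]\le\liminf\E[h(W_j)]$. If moreover $\E[h(W_j)]\to\E[h(W)]$, then $W_j\to W$ in $L^2$, because $h''\ge1$.
\item Call $S$ \emph{closed} if $W=0$ almost everywhere on $S\times S^c$. Call $W$ \emph{irreducible} if every closed set is null or has full measure. For irreducible $W$, the spectral radius is an algebraically simple eigenvalue, with almost everywhere positive left and right eigenfunctions. This is Jentzsch's theorem \cite[Theorem~V.6.6]{S}, applied to $W$ and its transpose.
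\end{itemize}

A periodic digraph can have no $k$-cycles and still have a large spectral radius. The next lemma shows that periodic components are never cheaper than acyclic ones.

\begin{lemma}\label{lem:periodic}
Let $r\in(0,1)$. Suppose that, along a sequence $k\to\infty$, we have $W_k\to W$ in cut norm and $\limsup t(C_k,W_k)^{1/k}\le r$. If $\rho(W)>r$, then there is a directed graphon $W'$ with $\rho(W')\le r$ and $\E[h(W')]\le\E[h(W)]$, which equals $\mathbf 1\{x>y\}$ on $K\times K$ for some set $K$ of positive measure.
\end{lemma}

\begin{proof}
Take a maximal chain of closed sets of $W$, modulo null sets. It is stable under monotone limits, so the measures of its members form a compact set. We can therefore select members $\emptyset=S_0\subset\dots\subset S_m=[0,1]$ such that, for each $i$, either $K_i:=S_i\setminus S_{i-1}$ has measure at most $r$, or no member lies strictly between $S_{i-1}$ and $S_i$. In the second case the restriction of $W$ to $K_i$ is irreducible, by maximality.

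Let $\rho_i$ be the spectral radius of the restriction to $K_i$. As $W$ is block triangular, $\rho(W)=\max_i\rho_i$. Call $K_i$ \emph{bad} if $\rho_i>r$. A bad set has measure greater than $r$, so the restriction to it is irreducible. We claim that if $K_i$ is bad, then $W$ vanishes on at least half of $K_i\times K_i$.

Suppose first that $\rho_i$ is the only eigenvalue of modulus $\rho_i$ on $K_i$. By convergence in operator norm, the restriction of $W_k$ to $K_i$ then has a simple real eigenvalue $\rho_i+o(1)$, and its other eigenvalues have modulus at most a fixed $\varrho<\rho_i$. The trace of its $k$-th power is the sum of the $k$-th powers of the eigenvalues, and their squared moduli sum to at most $1$. Thus
\[
t(C_k,W_k)\ge(\rho_i-o(1))^k-\varrho^{k-2},
\]
which contradicts $\rho_i>r$.

So the restriction has an eigenfunction $f$ with eigenvalue $\omega\rho_i$, where $|\omega|=1$ and $\omega\ne1$. Integrating $\rho_i|f|\le W|f|$ against the positive left eigenfunction shows that equality holds almost everywhere on $K_i$. Hence $|f|>0$, and $\phi:=f/|f|$ satisfies $\phi(y)=\omega\phi(x)$ at almost every pair with $W(x,y)>0$. For independent uniform $x,y\in K_i$, the Cauchy--Schwarz inequality gives $\PP(\phi(y)=\omega\phi(x))\le\PP(\phi(y)=\phi(x))$. These two events are disjoint, which proves the claim.

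Let $K$ be the union of the bad sets. Define $W'$ to be $\mathbf 1\{x>y\}$ on $K\times K$, $1$ on $K\times K^c$, $0$ on $K^c\times K$, and $W$ on $K^c\times K^c$. The kernel $\mathbf 1\{x>y\}$ has spectral radius $0$, so $\rho(W')\le r$. Among the pairs that meet $K$, the function $W'$ is $0$ on half and $1$ on the rest. By the claim and triangularity, $W$ is $0$ on at least half of these pairs. Hence $\E[h(W')]\le\E[h(W)]$.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $u_k\to r\in(0,1)$ along a sequence $k\to\infty$, and let $W_k$ be a minimizer for $\psi_{H_k}(u_k)$. Then $\psi_{H_k}(u_k)\to\psi(r)$. If $r\in\Omega$, then after relabeling, a subsequence of $W_k$ converges in $L^2$ to $W_{N,r}$ with $N$ optimal.
\end{proposition}

\begin{proof}
For every $W$ we have $t(C_{k+1},W)\le t(P_k,W)\le\|W^k\|_{\mathrm{op}}$. By Gelfand's formula, any $W$ with $\rho(W)<r$ is feasible for large $k$. So $\limsup\psi_{H_k}(u_k)\le\psi(r)$.

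Now let $W$ be the cut norm limit of a subsequence of the relabeled $W_k$. Lemma~\ref{lem:periodic} applies, with cycle length $k+1$ in the case of paths. Whether or not $\rho(W)\le r$, we get $\psi(r)\le\E[h(W)]\le\liminf\E[h(W_k)]$ along the subsequence. This proves the first claim, and shows that the convergence holds in $L^2$.

Let $r\in\Omega$. If $\rho(W)>r$, then the graphon $W'$ of Lemma~\ref{lem:periodic} is a minimizer for $\psi(r)$. By Theorem~\ref{thm:main}(a) it is a hierarchy. This is impossible, because $K$ meets some level in a set of positive measure, and a hierarchy is positive within each level. So $\rho(W)\le r$, and Theorem~\ref{thm:main}(a) applies to $W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycles}}

\begin{proof}[Proof of (a) and (b)]
In the definition of $\Psi_{n,p}$ we may replace $Q$ by $Q\wedge p$. Then $Q/p$ is a step graphon which is feasible for $\psi_{H_k}(r)$, and its diagonal contributes $O(1/n)$ to the cost. Conversely, let $W$ be a minimizer for $\psi_{H_k}(r)$. Average $(1-\epsilon)W$ over the $n\times n$ grid and set the diagonal to zero. The result converges to $(1-\epsilon)W$ in $L^1$, so after multiplication by $p$ it is feasible for large $n$. Letting $\epsilon\to0$ proves the statement about $\Psi_{n,p}$. The statement about $\mathrm{LT}_{n,p}$ follows from \eqref{eq:park} and the continuity of $\psi_{H_k}$. Part (b) is contained in Proposition~\ref{prop:limit}.
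\end{proof}

\begin{proof}[Proof of (c)]
Define the \emph{slope} of $W$ at $u$ to be $u^{-1}\E[Wh'(W)]$. The function $xh'(x)$ extends continuously to $[0,1]$, so the slope is continuous under $L^2$ convergence. If $W$ is a minimizer at $u$, then $\psi_{H_k}(au)\le\E[h((aW)\wedge1)]$ for $a$ near $1$, with equality at $a=1$. Hence, wherever $\psi_{H_k}$ is differentiable, its derivative equals the slope of every minimizer.

Let $I\subset(\frac{w_*}{N+1},\frac{w_*}N)$ be a compact interval with $r_N$ in its interior. For $u\in I$, the slopes of $W_{N,u}$ and $W_{N+1,u}$ are
\begin{equation}\label{eq:slopes}
h'(Nu)<-\lambda_*\qquad\text{and}\qquad h'((N+1)u)>-\lambda_* .
\end{equation}
Let $I_k^-$ be the set of $u\in I$ at which some minimizer for $\psi_{H_k}(u)$ has slope at most $-\lambda_*$. Define $I_k^+$ in the same way with slope at least $-\lambda_*$. These sets cover $I$. They are closed, by compactness, the continuity of $\psi_{H_k}$, and the criterion for $L^2$ convergence above.

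For large $k$, Proposition~\ref{prop:limit} and \eqref{eq:slopes} place the left endpoint of $I$ in $I_k^+$ and the right endpoint in $I_k^-$. Since $I$ is connected, there is a point $r_{N,k}\in I_k^-\cap I_k^+$. Let $W_k^-$ and $W_k^+$ be the corresponding minimizers.

Suppose $r_{N,k}\to u$ along a subsequence. By Proposition~\ref{prop:limit}, along a further subsequence the relabeled $W_k^\pm$ converge to optimal hierarchies at $u$. By \eqref{eq:slopes}, the limits are $W_{N,u}$ and $W_{N+1,u}$, and so $u=r_N$. This proves the stated convergence. The slopes of $W_k^-$ and $W_k^+$ differ for large $k$, so $\psi_{H_k}$ is not differentiable at $r_{N,k}$.
\end{proof}

\section{The remaining range of $r$}\label{sec:gap}

In this section $p_0=0$. We first bound the gap left by Theorem~\ref{thm:bounds}, and then show that hierarchies are not always optimal.

\begin{example}[Size of the gap]
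By \eqref{eq:gamma}, $\psi_N(r)-L(r)=h(2Nr)/(2N)$. On $[1/4,1/2]$, the minimum of this over $N$ is largest at $r_1=1/(4\log2)$, where $\psi_1$ and $\psi_2$ cross. Its value there is $0.0215\ldots$. For $r\le1/4$ we can choose $N\ge2$ with $|2Nr-1|\le1/4$, and the difference is at most $h(3/4)/4<0.009$. So Theorem~\ref{thm:bounds} determines $\psi(r)$ to within $0.022$ for every $r$.
\end{example}

\begin{example}[A weak ranking]
Let $\theta$ take the values $0$ and $a$ on the two halves of $[0,1]$, with $a$ small, and let $W(x,y)=re^{\theta(x)-\theta(y)}$. Kernels of this form also appear in the work of Li and Liu \cite{LL} on quasirandomness. We have $\rho(W)=r$. Also $t(H,W)=r^{\mathsf e(H)}$ whenever $H$ is balanced, meaning that every vertex has equal in-degree and out-degree. The cost is
\[
\E[h(W)]=h(r)+\tfrac14a^2r(1+\log r)+O(a^4).
\]
So for $r<1/e$ the constant graphon is not optimal, either for the spectral radius or for any balanced oriented graph. Since $r_1=0.3606\ldots$ and $1/e=0.3678\ldots$, we get
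\[
\psi(r)<h(r)=\min_N\psi_N(r)\qquad\text{for }r_1\le r<1/e .
\]
\end{example}

We expect that $\psi=h$ on all of $[1/e,1)$, and that $\psi=\min_N\psi_N$ below a point slightly smaller than $r_1$. We have not proved either statement. We also do not know whether one fixed directed cycle can have infinitely many transitions.

\begin{thebibliography}{99}

\bibitem{AZ} D.~Aristoff and L.~Zhu. Asymptotic structure and singularities in constrained directed graphs. arXiv:1405.2466, 2014.

\bibitem{BS} R.~A. Brualdi and E.~S. Solheid. On the minimum spectral radius of matrices of zeros and ones. {\em Linear Algebra Appl.}, 85:81--100, 1987.

\bibitem{CD} S.~Chatterjee and A.~Dembo. Nonlinear large deviations. {\em Adv. Math.}, 299:396--450, 2016.

\bibitem{CV} S.~Chatterjee and S.~R.~S. Varadhan. The large deviation principle for the Erd\H{o}s--R\'enyi random graph. {\em European J. Combin.}, 32(7):1000--1017, 2011.

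\bibitem{Ch} B.~Chin. A first order phase transition for lower tails in sparse random graphs. arXiv:2610.27457, 2026.

\bibitem{CDP} N.~A. Cook, A.~Dembo, and H.~T. Pham. Regularity method and large deviation principles for the Erd\H{o}s--R\'enyi hypergraph. {\em Duke Math. J.}, 173(5):873--946, 2024.

\bibitem{DJ} P.~Diaconis and S.~Janson. Graph limits and exchangeable random graphs. {\em Rend. Mat. Appl. (7)}, 28(1):33--61, 2008.

\bibitem{H} Y.~Han. Large deviations of the spectral radius of iid subgaussian random matrices. arXiv:2610.05498, 2026.

\bibitem{HL} D.~Huang and S.~Li. The lower tail of triangle counts in sparse random graphs. arXiv:2610.32879, 2026.

\bibitem{KS} G.~Kozma and W.~Samotij. Lower tails via relative entropy. {\em Ann. Probab.}, 51(2):665--698, 2023.

\bibitem{LL} H.~Li and X.~Liu. Forcing quasirandomness via rooted $F$-densities. arXiv:2608.08679, 2026.

\bibitem{LS} L.~Lov\'asz and B.~Szegedy. Szemer\'edi's lemma for the analyst. {\em Geom. Funct. Anal.}, 17(1):252--270, 2007.

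\bibitem{LZ} E.~Lubetzky and Y.~Zhao. On replica symmetry of large deviations in random graphs. {\em Random Structures Algorithms}, 47(1):109--146, 2015.

\bibitem{P} J.~Park. Upper tails of subgraph counts in directed random graphs. arXiv:2405.01980, 2024.

\bibitem{RS} C.~Radin and L.~Sadun. Emergence in graphs with near-extreme constraints. arXiv:2411.14556, 2024.

\bibitem{S} H.~H. Schaefer. {\em Banach lattices and positive operators}. Springer, 1974.

\bibitem{Z} Y.~Zhao. On the lower tail variational problem for random graphs. {\em Combin. Probab. Comput.}, 26(2):301--320, 2017.

\end{thebibliography}
\end{document}
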